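# Sharp Sample Size for the Debiased LASSO under the Poisson-Gauss Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdalla and Kur constructed confidence intervals for a non-negative $s$-sparse vector $x^*$ observed through a Bernoulli design under Poisson and Gaussian noise. Their intervals are valid conditionally on the design when $n\gg s\log^2p$ and $\|x^*\|_1\lesssim n/\log p$. We find the exact condition for this conclusion. For $p\gg n$, under a mild growth assumption, it is necessary and sufficient that only $o(n/\log(p/n))$ entries of the signal exceed any fixed level $\varepsilon>0$. In particular, $n\gg s\log(ep/s)$ suffices without any upper bound on $\|x^*\|_1$, and $n\gg\|x^*\|_1\log(p/n)$ suffices without any sparsity. In neither case can $\gg$ be replaced by a large constant factor, even for procedures with unlimited running time.

## 1 Introduction

In high-dimensional linear regression, the LASSO estimates a sparse vector accurately, but its bias prevents a direct construction of confidence intervals. The debiased LASSO (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2018) adds a linear function of the residuals to the estimate. The error then splits into an approximately Gaussian term and a remainder. The central question is how many samples make the remainder negligible.

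In photon-limited imaging, the observations are counts corrupted by read-out noise. This leads to the Poisson-Gauss model
$$y_i=\mathcal P(\langle a_i,x^*\rangle)+\sigma g_i,\qquad i\in[n].\tag{1}$$
Here $x^*\in\mathbb R^p_+$, and $A=[a_1,\dots,a_n]^T$ has i.i.d. Bernoulli entries with a fixed, known mean $q\in(0,1)$. Given $A$, the Poisson variables and the standard Gaussians $g_i$ are independent. The quantities $p,\sigma,x^*$ may depend on $n$.

Building on Hunt et al. (2019), Abdalla and Kur (2024, Theorem 1) gave a polynomial-time estimator whose entries are asymptotically normal conditionally on $A$, provided that
$$n\gg s\log^2p\qquad\text{and}\qquad\|x^*\|_1\le Cn/\log p,\tag{2}$$
where $s$ is the sparsity of $x^*$. Half of their sample is spent on a preliminary estimate, and they alter the design to estimate $\|x^*\|_1$ and $\sigma$.

More is known for additive Gaussian noise and Gaussian designs with known covariance. Intervals of length $O(n^{-1/2})$ exist when $n\ge Cs\log p$ (Cai and Guo, 2017). Debiasing with an inflated variance works when $n\ge Cs\log(p/s)$ (Javanmard and Montanari, 2014). Bellec and Zhang (2022) obtain the efficient variance when $n\gg s\log(p/s)$. The first two results average over the design, and all three rely on sparsity. We show that in model (1) sparsity is not the relevant quantity, and that conditional inference is impossible in the constant-factor regime.

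To state the result, set
$$v:=q(1-q),\qquad V:=q\|x^*\|_1+\sigma^2,\qquad \tau_j^2:=\frac{V+(1-2q)x_j^*}{v},\qquad s_\varepsilon(x):=|\{j:x_j>\varepsilon\}|.$$
Thus $V$ is the average noise variance, and $\tau_j^2\asymp V$. We write $T_n|_A\to_D N(0,1)$ if
$$\mathbb E\sup_t|\mathbb P(T_n\le t\mid A)-\Phi(t)|\to0.$$
Call $\mathcal X\subset\mathbb R_+^p$ *solid* if it is invariant under permutations of the coordinates and contains $z$ whenever $0\le z\le x$ entrywise for some $x\in\mathcal X$. Examples are the non-negative sparse vectors, the non-negative parts of $\ell_r$ balls, and their intersections.

**Theorem 1 (Main Result).** *Consider model (1) with $p/n\to\infty$ and $(\log n+\sigma^2)\log(p/n)=o(n)$. Let $\mathcal X_n\subset\mathbb R^p_+$ be solid. The following are equivalent, where (b)–(e) are required uniformly over $j\in[p]$ and $x^*\in\mathcal X_n$ with $\|x^*\|_1\ge1$.*

*(a) For every fixed $\varepsilon>0$,*
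$$\sup_{x\in\mathcal X_n}s_\varepsilon(x)\,\log(p/n)=o(n).$$

*(b) The polynomial-time estimator of Algorithm 1, which uses only $(A,y,q)$, satisfies*
$$\frac{\sqrt n(\widehat x^d_j-x_j^*)}{\tau_j}\Big|_A\to_D N(0,1),\qquad \frac{\sqrt n(\widehat x^d_j-x_j^*)}{\widehat\tau_j}\Big|_A\to_D N(0,1).$$

*(c) Some estimator satisfies $\sqrt n(\widehat x_j-x_j^*)/\varsigma_j\,|_A\to_D N(0,1)$ for some positive scales $\varsigma_j=\varsigma_j(A,x^*,\sigma)=O_P(\sqrt V)$.*

*(d) For some $\alpha\in(0,1/2)$, there are confidence intervals $I_j$ of length $O_P(\sqrt{V/n})$ with $\mathbb P(x_j^*\in I_j\mid A)\ge1-\alpha-o_P(1)$.*

*(e) Some estimator satisfies $\sqrt n(\widehat x_j-x_j^*)/\tau_j\to_D N(0,1)$ without conditioning on $A$.*

*The procedures in (c)–(e) may know $\sigma$ and $\|x^*\|_1$, and may have unlimited running time.*

For $s$-sparse vectors with $\|x\|_1\le\mu$, where $s\in[p]$ and $\mu\ge1$, we have $\sup s_\varepsilon\le\min\{s,\mu/\varepsilon\}$ and $\sup s_{1/2}\ge\min\{s,\lfloor\mu\rfloor\}$. So the exact replacement for (2) is
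$$n\gg\min\{s,\mu\}\log(p/n).\tag{3}$$
Equivalently, $n\gg k\log(ep/k)$ with $k=\min\{s,\mu\}$. Statement (c) is the conclusion of Abdalla and Kur with the variance left free. Hence no change of estimator or of variance can weaken (3).

The implication (a)$\Rightarrow$(b) holds for every $\sigma$, and a version of it holds without assuming $p\gg n$; see Theorem 6. The variance $\tau_j^2$ cannot be reduced by any constant factor; see Remark 1. For $\sigma=0$, Abdalla and Kur state the larger variance $\|x^*\|_1/v$. Their leading noise term is the same as ours, and the computation in Section 4 corrects that value.

Sufficiency rests on a feature of Poisson noise: the entries below $\varepsilon$ have total squared size at most $\varepsilon\|x^*\|_1$, a small fraction of the noise variance. We combine this with cross-fitting (Chernozhukov et al., 2018) and the square-root LASSO (Belloni et al., 2011; Sun and Zhang, 2012).

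The main work is necessity. We choose the support at random and tilt its law in a way that depends on $A$. The tilt is mild enough to preserve conditional coverage, yet it hides a shift of $x_1^*$ by any fixed number of standard errors. The hard signals lie in an analogue of the "nothing" phase of Reeves, Xu and Zadik (2019). Their results concern recovery and detection in Gaussian regression and are not used here. Azriel (2019) found a gap between conditional and unconditional inference in a different problem, the estimation of the noise variance.

Section 2 proves the lower bound under Poisson noise alone. Section 3 analyzes the preliminary estimator. Section 4 gives the algorithm and proves Theorem 1. One lemma is proved in the Appendix.

Throughout, $C,c>0$ depend only on $q$ and may change from line to line. We write $\mathbf 1_S$ for the indicator vector of $S$, $\mathrm{TV}$ for total variation distance, and $g,g'$ for independent standard Gaussians. Finally,
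$$b_i:=\frac{a_i-q\mathbf 1}{\sqrt v},\qquad \xi_i:=y_i-\langle a_i,x^*\rangle .$$
The entries $b_{ij}$ are i.i.d., bounded and centered, with variance one.

## 2 Limits of Uncertainty Quantification under Poisson Noise

In this section $\sigma=0$, $L:=\log(p/n)\to\infty$ and $L\log n=o(n)$. Fix constants $c_0\in(0,1]$ and $\beta,t>0$, and set
$$m:=\lfloor c_0n/L\rfloor,\qquad \ell:=q\beta m,\qquad h:=t\sqrt{\frac{\ell}{nv}},\qquad \bar\kappa:=\frac1{\sqrt{1+\beta(1-q)}},\qquad\kappa:=\sqrt{1-\bar\kappa^2}.$$
Then $\log n\ll m\ll n$ and $h\to0$. Let $S$ be a uniformly random $m$-subset of $\{2,\dots,p\}$, independent of $A$. Consider the signals
$$x_S^0:=\beta\mathbf 1_S,\qquad x_S^1:=h\mathbf 1_{\{1\}}+(\beta-h/m)\mathbf 1_S ,$$
which have the same $\ell_1$ norm $\beta m$. Let $P_0$ and $P_1$ be the corresponding laws of $(S,A,y)$. For any law $P$ of $(S,A,y)$, write $\overline P$ for the law of the data $(A,y)$.

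**Proposition 2.** *There is $\beta_0=\beta_0(c_0)>0$ such that the following hold for every $\beta\le\beta_0$ and every $t>0$.*

1. *$\mathrm{TV}(\overline P_0,\overline P_1)\to2\Phi(\bar\kappa t/2)-1$.*
2. *There is a weight $\psi=\psi(S,A)\ge0$ with $\mathbb E\psi=1$ and $\mathbb E\psi^2=O(1)$ such that the law $dP_2:=\psi\,dP_1$ satisfies $\mathrm{TV}(\overline P_0,\overline P_2)\to0$.*

We first show how to average a likelihood ratio over $S$, and then compute the two ratios. All probabilities and expectations in this section are under $P_0$.

### 2.1 Averaging over the support

Let $K_i:=\sum_{j\in S}a_{ij}$, so that $y_i=\mathcal P(\beta K_i)$. Define
$$X_i:=\frac{K_i-qm}{\sqrt{mv}},\qquad \zeta_i:=\frac{y_i-\beta K_i}{\sqrt\ell},$$
and rotate this pair:
$$Y_i:=\kappa X_i+\bar\kappa\zeta_i=\bar\kappa\,\frac{y_i-\ell}{\sqrt\ell},\qquad U_i:=\bar\kappa X_i-\kappa\zeta_i=\frac{X_i-\kappa Y_i}{\bar\kappa}.$$
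The pairs $(X_i,\zeta_i)$ are i.i.d. and centered, with identity covariance and bounded fourth moments. By the binomial and Poisson central limit theorems, their law tends to $N(0,I_2)$. The same statements hold for $(Y_i,U_i)$.

Given $(A,y)$, draw $S'$ from the conditional law of $S$, independently of $S$. Then $(S',A,y)$ also has law $P_0$. Define $X_i'$ and $U_i'$ with $S'$ in place of $S$. The next lemma is the only step that uses $m\gtrsim n/L$. It is proved in the Appendix.

**Lemma 3.** *If $\beta\le\beta_0(c_0)$, then $R_n:=\frac1n\sum_iU_iU_i'$ satisfies $\mathbb E|R_n|\to0$.*

Now project on the first column of the design:
$$(W,T,T'):=\frac1{\sqrt n}\sum_{i=1}^nb_{i1}\,(Y_i,U_i,U_i').$$
Note that $W$ is a function of the data. Under $P_0$ the first column affects neither $y$ nor the conditional law of $S$. It is therefore independent of the family $(Y_i,U_i,U_i')_{i\le n}$.

The empirical second-moment matrix of this family tends to $I_3$ in probability, by Lemma 3 and Chebyshev's inequality. Also $n^{-2}\sum_i(Y_i^4+U_i^4+U_i'^4)\to0$ in mean. Lyapunov's theorem, applied conditionally on the family, gives
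$$(W,T,T')\to_D N(0,I_3).\tag{4}$$

We turn (4) into a statement about the data by the two-copy argument familiar from random projections (Diaconis and Freedman, 1984).

**Lemma 4.** *Let $\beta\le\beta_0$. Let $P$ be a law of $(S,A,y)$ whose absolutely continuous part has density $D$ with respect to $P_0$. Suppose that, for constants $t_1,t_2$,*
$$\log D=t_1W+t_2T-\tfrac12(t_1^2+t_2^2)+o_P(1).$$
*Then $\mathrm{TV}(\overline P_0,\overline P)\to2\Phi(|t_1|/2)-1$.*

**Proof.** For $M>0$, put
$$f_M(w,z):=\min\{M,e^{t_1w+t_2z-(t_1^2+t_2^2)/2}\},\qquad \bar f_M(w):=\mathbb Ef_M(w,g).$$
The number $\epsilon_M:=1-\mathbb Ef_M(g,g')$ tends to zero as $M\to\infty$.

By hypothesis, $\mathbb E|\min\{D,M\}-f_M(W,T)|\to0$. So $\mathbb E\min\{D,M\}\to1-\epsilon_M$ by (4). Since $\mathbb ED\le1$, it follows that $\mathbb ED\to1$ and
$$\limsup_n\mathbb E|D-f_M(W,T)|\le\epsilon_M.$$

Given the data, $T$ and $T'$ are i.i.d. Hence, by (4),
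$$\mathbb E\big(\mathbb E[f_M(W,T)\mid A,y]-\bar f_M(W)\big)^2=\mathbb E\big[(f_M(W,T)-\bar f_M(W))(f_M(W,T')-\bar f_M(W))\big]\to0.$$
Therefore $\limsup_n\mathbb E\,|\mathbb E[D\mid A,y]-\bar f_M(W)|\le\epsilon_M$.

The singular part of $P$ has mass $1-\mathbb ED\to0$, so
$$\mathrm{TV}(\overline P_0,\overline P)=\mathbb E\big(1-\mathbb E[D\mid A,y]\big)_++o(1).$$
Every limit point of the right side is within $\epsilon_M$ of $\mathbb E(1-\bar f_M(g))_+$. As $M\to\infty$, this tends to $\mathbb E(1-e^{t_1g-t_1^2/2})_+=2\Phi(|t_1|/2)-1$. ∎

### 2.2 Proof of Proposition 2

**The likelihood ratio.** The Poisson means are $\mu_i:=\beta K_i$ under $P_0$ and $\mu_i+\delta_i$ under $P_1$, where $\delta_i:=h(a_{i1}-K_i/m)$. Since $m\gg\log n$, Hoeffding's inequality gives a sequence $\epsilon_n\to0$ such that $\max_i|K_i/m-q|\le\epsilon_n$ with probability tending to one.

On this event, uniformly in $i$, we have $\mu_i=(1+o(1))\ell$. Moreover, both $\delta_i/\mu_i$ and $\log(1+\delta_i/\mu_i)$ equal
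$$\frac{t}{\sqrt{n\ell}}\,(b_{i1}+o(1)),$$
with error terms that depend only on $(S,A)$. The density $D$ of $P_1$ satisfies
$$\log D=\sum_i(y_i-\mu_i)\log\Big(1+\frac{\delta_i}{\mu_i}\Big)+\sum_i\Big[\mu_i\log\Big(1+\frac{\delta_i}{\mu_i}\Big)-\delta_i\Big].$$
By Chebyshev's inequality given $(S,A)$, the first sum is $tn^{-1/2}\sum_ib_{i1}\zeta_i+o_P(1)$. By Taylor's formula, the second is $-\frac{t^2}{2n}\sum_ib_{i1}^2+o(1)$. Since $\zeta_i=\bar\kappa Y_i-\kappa U_i$, we obtain
$$\log D=\frac t{\sqrt n}\sum_ib_{i1}\zeta_i-\frac{t^2}2+o_P(1)=t\bar\kappa W-t\kappa T-\frac{t^2}2+o_P(1).\tag{5}$$
Lemma 4 proves Item 1.

**The tilt.** We choose $\psi$ to cancel the term in $W$. Let
$$\Xi:=\frac1{\sqrt n}\sum_ib_{i1}X_i=\kappa W+\bar\kappa T,\qquad \vartheta:=\frac{t\bar\kappa}{\kappa},\qquad \psi:=\frac{e^{-\vartheta\Xi}}{\mathbb Ee^{-\vartheta\Xi}}.$$
This weight depends only on $(S,A)$. The variables $b_{i1}X_i$ are i.i.d., centered, of variance one, and sub-Gaussian uniformly in $n$. Hence $\mathbb Ee^{z\Xi}\to e^{z^2/2}$ for each fixed $z$. In particular $\mathbb E\psi^2\to e^{\vartheta^2}$. By (5),
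$$\log(\psi D)=-\frac t\kappa\,T-\frac{t^2}{2\kappa^2}+o_P(1).$$
Lemma 4 with $t_1=0$ proves Item 2. ∎

## 3 Consistency without Sparsity in the Poisson-Gauss Model

We now allow any $\sigma\ge0$ and any $p$. Let $L$ be a sequence with
$$L\ge\log(p/n),\qquad L\to\infty,\qquad L=o(n).\tag{6}$$
In Theorem 1 we take $L=\log(p/n)$. We measure the signal by a version of the ideal risk of Donoho and Johnstone (1994),
$$\rho:=\sum_{j=1}^p\min\Big\{\frac Ln,\frac{(x_j^*)^2}{V}\Big\}.$$
The entries below $\varepsilon$ contribute at most $\varepsilon\|x^*\|_1/V$. Thus
$$\rho\le\frac{s_\varepsilon(x^*)L}{n}+\frac\varepsilon q\qquad\text{for all }\varepsilon\ge0.\tag{7}$$
Since $\langle a_i,x^*\rangle\le V/q$, the noise satisfies
$$\mathbb E[\xi_i^2\mid A]=\langle a_i,x^*\rangle+\sigma^2\le CV,\qquad \mathbb E[\xi_i^4\mid A]\le C(V+V^2).\tag{8}$$

After dropping at most three rows, assume that $n=4N$. Take one half of the sample and group it into $N$ disjoint pairs $(i,i')$. Let $\widetilde A\in\mathbb R^{N\times p}$ have rows $(a_i-a_{i'})/\sqrt{2v}$, and let $\widetilde y$ have entries $(y_i-y_{i'})/\sqrt{2v}$. The entries of $\widetilde A$ are i.i.d., bounded and centered, with variance one. With $\|\cdot\|_N:=\|\cdot\|_2/\sqrt N$, define
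$$\widehat x\in\operatorname*{argmin}_{x\in\mathbb R^p}\ \|\widetilde y-\widetilde Ax\|_N+\lambda\|x\|_1,\qquad\lambda:=\gamma\sqrt{L/n},\tag{9}$$
where $\gamma=\gamma(q)$ is a sufficiently large constant. Penalties below the level $\sqrt{\log p/n}$ were analyzed by Sun and Zhang (2013) and Bellec, Lecué and Tsybakov (2018).

**Proposition 5.** *Assume (6), $nV\to\infty$ and $\rho\to0$. Then $\|\widehat x-x^*\|_2^2=O_P\big(V(\rho+e^{-L})\big)=o_P(V)$.*

We use the restricted isometry property in the following form (Foucart and Rauhut, 2013, Theorem 9.2). If $k\in[p]$ and $N\ge Ck\log(ep/k)$, then with probability at least $1-2e^{-cN}$,
$$\tfrac12\|u\|_2\le\|\widetilde Au\|_N\le\tfrac32\|u\|_2\quad\text{for all $k$-sparse }u.\tag{10}$$

**Proof of Proposition 5.**

**The design.** Take $k=\min\{p,\lfloor cn/L\rfloor\}$ with $c$ small. Then $k\log(ep/k)\le k(1+L+\log(n/k))\le cn+o(n)$, so (10) applies.

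Split any $u\in\mathbb R^p$ into blocks of $k$ coordinates in decreasing order of magnitude. The $\ell_2$ norms of all blocks but the first sum to at most $\|u\|_1/\sqrt k$, and there are no such blocks if $k=p$. Applying (10) to each block gives
$$\|u\|_2\le2\|\widetilde Au\|_N+C\lambda\|u\|_1\qquad\text{for all }u\in\mathbb R^p.\tag{11}$$

**The noise.** Let $J:=\{j:(x_j^*)^2>VL/n\}$, so that $\rho=|J|L/n+\|x^*_{J^c}\|_2^2/V$. We treat the entries outside $J$ as noise and put $w:=\widetilde y-\widetilde Ax_J^*$. Its entries are i.i.d., with
$$\omega^2:=\mathbb Ew_l^2=V/v+\|x^*_{J^c}\|_2^2\asymp V,\qquad\mathbb Ew_l^4\le C(V+V^2).$$
Since $nV\to\infty$, Chebyshev's inequality shows that $\Omega:=\{\omega/2\le\|w\|_N\le2\omega\}$ has probability tending to one.

Let $d:=\widetilde A^Tw/N-x^*_{J^c}$. Each $d_j$ is an average of $N$ i.i.d. centered variables $Z_l$ with $Z_l^2+\mathbb EZ_l^2\le C(w_l^2+\omega^2)$. As in Bercu and Touati (2008), the elementary inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives
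$$\mathbb E\exp\Big(\theta\sum_lZ_l-\frac{\theta^2}2\sum_l(Z_l^2+\mathbb EZ_l^2)\Big)\le1\qquad(\theta\in\mathbb R).$$
By Markov's inequality, $\mathbb P(|d_j|>z,\ \Omega)\le2e^{-cnz^2/\omega^2}$. Put $\Gamma^2:=\sum_j(|d_j|-\lambda\omega/8)_+^2$. Integrating the tail bound gives, for $\gamma$ large enough,
$$\mathbb E[\Gamma^2;\Omega]\le C\omega^2\,\frac pn\,e^{-c\gamma^2L}\le C\omega^2e^{-L}.$$
Thus $\delta:=\sqrt\rho+\Gamma/\omega=O_P(\sqrt\rho+e^{-L/2})=o_P(1)$.

**The error.** Work on the event where $\Omega$ and (11) hold and $\delta$ is smaller than a suitable constant. Let $u:=\widehat x-x_J^*$, rescaled to have norm $\omega$ if its norm exceeds $\omega$. By convexity, the objective in (9) is no larger at $x_J^*+u$ than at $x_J^*$. Hence
$$\|w-\widetilde Au\|_N-\|w\|_N\le E-\lambda\|u\|_1,\qquad E:=2\lambda\|u_J\|_1\le2\gamma\sqrt\rho\,\|u\|_2.$$
Multiply by $\|w-\widetilde Au\|_N+\|w\|_N$, which lies in $[\omega/2,\,4\omega+E]$, and expand the square:
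$$\|\widetilde Au\|_N^2+\frac{\lambda\omega}2\|u\|_1\le2\langle d+x^*_{J^c},u\rangle+E(4\omega+E).$$
We have $2\langle d,u\rangle\le\frac{\lambda\omega}4\|u\|_1+2\Gamma\|u\|_2$, $\|x^*_{J^c}\|_2\le\sqrt{\rho V}$ and $\|u\|_2\le\omega$. Therefore
$$\|\widetilde Au\|_N^2+\frac{\lambda\omega}4\|u\|_1\le C\delta\omega\|u\|_2.$$
Inserting this in (11) gives $\|u\|_2\le C\sqrt{\delta\omega\|u\|_2}+C\delta\|u\|_2$, so $\|u\|_2\le C\delta\omega<\omega$. In particular $u$ was not rescaled. Adding $\|x^*_{J^c}\|_2$ completes the proof. ∎

## 4 The Cross-Fitted Debiased Algorithm under Poisson-Gauss Noise

Each half of the sample corrects the estimate computed from the other half. Centering the residuals removes the contribution of the mean of $A$, so no estimate of $\|x^*\|_1$ or $\sigma$ is needed.

> **Algorithm 1** (Cross-fitted debiased LASSO)
>
> **Require:** $A\in\{0,1\}^{n\times p}$ and $y\in\mathbb R^n$ from (1).
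>
> 1. Split $[n]$ into two fixed halves $F_1,F_2$.
> 2. For $k=1,2$, compute $\widehat x^{(k)}$ by (9) from the rows outside $F_k$.
> 3. For $i\in F_k$, let $r_i$ be $y_i-\langle a_i,\widehat x^{(k)}\rangle$ minus the average of these numbers over $F_k$.
>
> **Return**
> $$\widehat x_j^d:=\frac{\widehat x_j^{(1)}+\widehat x_j^{(2)}}2+\frac1{n\sqrt v}\sum_{i=1}^nb_{ij}r_i,\qquad\widehat\tau_j^2:=\frac1{nv}\sum_{i=1}^nb_{ij}^2r_i^2.$$

**Theorem 6.** *Let $\sigma\ge0$ be arbitrary. Assume (6), $nV\to\infty$ and $\rho\to0$. Then both limits in Theorem 1(b) hold for every sequence of indices $j$. In particular, the interval $\widehat x_j^d\pm\Phi^{-1}(1-\alpha/2)\widehat\tau_j/\sqrt n$ has conditional coverage $1-\alpha+o_P(1)$.*

For $\sigma=0$, the condition $nV\to\infty$ says only that the expected total count diverges. Given this, the choice $L=\log p$ covers the whole regime (2), by (7) with $\varepsilon=0$.

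**Proof.** Put $u^{(k)}:=x^*-\widehat x^{(k)}$. This vector is independent of the observations in $F_k$, and $\|u^{(k)}\|_2^2=o_P(V)$ by Proposition 5. For $i\in F_k$,
$$r_i=\xi_i+\sqrt v\,\langle b_i,u^{(k)}\rangle-\bar r_k,$$
where $\bar r_k$ is the average of the first two terms over $F_k$. Therefore
$$\sqrt n(\widehat x_j^d-x_j^*)=\underbrace{\frac1{\sqrt{nv}}\sum_ib_{ij}\xi_i}_{\eta_j}+\underbrace{\sum_{k}\frac1{\sqrt n}\sum_{i\in F_k}\big(b_{ij}\langle b_i,u^{(k)}\rangle-u_j^{(k)}\big)-\sum_k\frac{\bar r_k}{\sqrt{nv}}\sum_{i\in F_k}b_{ij}}_{\Delta_j}.\tag{12}$$

**The noise term $\eta_j$.** Given $A$, this is a sum of independent centered variables with variance
$$\frac1{nv}\sum_ib_{ij}^2\big(\langle a_i,x^*\rangle+\sigma^2\big).$$
We have $\mathbb E[b_{ij}^2a_{il}]=q$ for $l\ne j$, and $\mathbb E[b_{ij}^2a_{ij}]=1-q$. So the conditional variance is an average of i.i.d. variables in $[0,CV]$ with mean $\tau_j^2$. It therefore equals $(1+o_P(1))\tau_j^2$.

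By (8) and Cauchy–Schwarz, $\mathbb E[|\xi_i|^3\mid A]\le C(V+V^{3/2})$. The conditional Berry–Esseen bound is thus $O_P(n^{-1/2}+(nV)^{-1/2})$. Hence $\eta_j/\tau_j\,|_A\to_D N(0,1)$.

**The remainder $\Delta_j$.** Condition on $u^{(k)}$. The variables $b_{ij}\langle b_i,u^{(k)}\rangle-u_j^{(k)}$, $i\in F_k$, are i.i.d. and centered, with variance at most $C\|u^{(k)}\|_2^2$. Likewise $\bar r_k$ is centered, with variance at most $C(V+\|u^{(k)}\|_2^2)/n$. Chebyshev's inequality gives $\Delta_j=o_P(\sqrt V)$.

**The variance estimate.** The same conditioning and Markov's inequality give $\frac1n\sum_i(r_i-\xi_i)^2=o_P(V)$. By (8) and Chebyshev's inequality, $\frac1{nv}\sum_ib_{ij}^2\xi_i^2=(1+o_P(1))\tau_j^2$. Since the $b_{ij}$ are bounded, the triangle inequality yields $\widehat\tau_j/\tau_j\to1$ in probability.

Both normalized errors therefore equal $\eta_j/\tau_j+o_P(1)$. If $Z_n=o_P(1)$, then $\mathbb P(|Z_n|>\epsilon\mid A)\to0$ in mean for every $\epsilon>0$. So the $o_P(1)$ terms do not affect the conditional limit. ∎

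We can now put the two parts together.

**Proof of Theorem 1.** Under (a), inequality (7) gives $\sup_{\mathcal X_n}\rho\to0$. Also $nV\ge qn$ when $\|x^*\|_1\ge1$. Theorem 6 then applies along every sequence of signals and indices, which proves (b). Clearly (b) implies (c), (d) and (e).

Suppose that (a) fails. Then there are $\varepsilon>0$, $c_0\in(0,1]$ and a subsequence along which $\mathcal X_n$ contains a vector with at least $m+1$ entries above $\varepsilon$, where $m=\lfloor c_0n/L\rfloor$. We work along this subsequence, with $\beta:=\min\{\varepsilon,\beta_0(c_0)\}$ and an arbitrary fixed $t>0$.

Since $\mathcal X_n$ is solid, it contains all the signals $x_S^0,x_S^1$ of Section 2 for large $n$. They share the norm $\beta m\ge1$, so knowing $\|x^*\|_1$ does not help. As $\sigma^2=o(m)$, they all satisfy $V\sim\ell$ and $h\sim t\tau_1/\sqrt n$.

From now on, let $P_0,P_1,P_2$ include the Gaussian noise. Adding independent noise cannot increase total variation, so the limits in Proposition 2 remain valid as upper bounds.

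**Failure of (e).** Under (e),
$$P_1(\widehat x_1>h/2)-P_0(\widehat x_1>h/2)\to2\Phi(t/2)-1.$$
This contradicts Item 1 of Proposition 2, because $\bar\kappa<1$.

**Failure of (c) and (d).** Let $\widehat u$ be any statistic with $\mathbb P(\widehat u\ge x_1^*\mid A)\ge\pi_0-o_P(1)$ uniformly, for a constant $\pi_0\in(0,1)$. Since $S$ is independent of $A$ under $P_1$, the deficit
$$\chi(S,A):=\big(\pi_0-P_1(\widehat u\ge h\mid S,A)\big)_+$$
satisfies $\mathbb E\chi^2\to0$. By Item 2 and Cauchy–Schwarz,
$$P_0(\widehat u\ge h)=\mathbb E\big[\psi\,P_1(\widehat u\ge h\mid S,A)\big]+o(1)\ge\pi_0-\sqrt{\mathbb E\psi^2\,\mathbb E\chi^2}+o(1)=\pi_0+o(1).\tag{13}$$
This holds for every fixed $t$, while $P_0$ does not depend on $t$ and has $x_1^*=0$.

Under (c), take $\widehat u=\widehat x_1$ and $\pi_0=1/2$. For large $t$, (13) contradicts $\widehat x_1-x_1^*=O_P(\sqrt{V/n})$.

Under (d), take $\widehat u=\sup I_1$ and $\pi_0=1-\alpha$. We also have $P_0(0\in I_1)\ge1-\alpha-o(1)$. So $I_1$ has length at least $h$ with probability at least $1-2\alpha-o(1)$. For large $t$, this contradicts (d). ∎

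**Remark 1 (The variance).** Expansion (5) holds for each fixed $S$ and uses only $\log n\ll m\ll n$. Its leading sum is asymptotically normal, so the distance between the laws of the data under $x_S^0$ and $x_S^1$ is at most $2\Phi(t/2)-1+o(1)$. Suppose that $\mathcal X_n$ contains a vector with $m+1$ entries above a fixed $\beta$, where $\log n+\sigma^2\ll m\ll n$. The test $\{\widehat x_1>h/2\}$ then shows that $\tau_j$ in (e) cannot be replaced by $c\tau_j$ with $c<1$.

**Remark 2 (The conditioning).** On $\mathcal X_n=[0,1]^p$ condition (a) fails. Yet $\|x^*\|_2^2\le V/q$ there, so (12) with $\widehat x^{(k)}=0$ still gives error $O_P(\sqrt{V/n})$. Thus the rate of estimation can survive beyond the threshold, while conditional validity at that rate cannot.

## Appendix

We prove Lemma 3 using three standard facts, where $H$ denotes Shannon entropy.

- An integer-valued $Z$ satisfies $H(Z)\le\frac12\log\big(2\pi e(\operatorname{Var}Z+\frac1{12})\big)$. This follows by adding an independent uniform variable and using that the Gaussian maximizes differential entropy.
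- $H(\mathcal P(\mu))=\frac12\log(2\pi e\mu)+o(1)$ as $\mu\to\infty$ (see Adell, Lekuona and Yu, 2010).
- The Donsker–Varadhan inequality: $\mathbb E_P\Psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\Psi}$ for bounded $\Psi$.

Let $P$ be the law of $(S,S',A,y)$ from Section 2.1. Let $Q$ be the product of its four marginals. The $y_i$ are i.i.d. under both laws.

**The relative entropy.** Put $\mathcal I:=-\log\bar\kappa$, and let $\mathcal I_n:=H(y_1)-H(y_1\mid K_1)$. We have $\operatorname{Var}y_1=\ell/\bar\kappa^2$. For each $\epsilon>0$, the event $\beta K_1<(1-\epsilon)\ell$ has probability at most $e^{-c\epsilon^2m}$. The two entropy facts and $H\ge0$ give $\mathcal I_n\le\mathcal I+o(1)$.

Let $\Lambda_S:=\prod_iP_0(y_i\mid K_i)/P_0(y_i)$, and let $\bar\Lambda$ be its average over all $m$-subsets $S$. By Bayes' rule, $dP/dQ=\Lambda_S\Lambda_{S'}/\bar\Lambda$. Moreover, $\mathbb E_P\log\bar\Lambda\ge0$, since this is the mutual information between $A$ and $y$. Hence
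$$\mathrm{KL}(P\|Q)\le2n\mathcal I_n\le2n\mathcal I+o(n).\tag{14}$$

**The test function.** For $z=(z_1,z_2,z_3)$, write $u_k:=(z_k-\kappa z_3)/\bar\kappa$ for $k=1,2$. For small $\theta>0$, define
$$G_\pm(z):=\sum_{k=1}^2\Big(\mathcal I+\frac{z_k^2-u_k^2}2\Big)\pm\theta u_1u_2=2\mathcal I+\tfrac12z^TB_\pm z.$$
The symmetric matrices $B_\pm$ satisfy $\|B_\pm\|\le C(\kappa+\theta)$ when $\kappa\le1/2$.

Let $[z]$ denote $z$ with each coordinate clipped to $[-M,M]$. With $Z_i:=(X_i,X_i',Y_i)$, put
$$\Psi:=\max_\pm\sum_{i=1}^nG_\pm([Z_i]).$$
Under $P$, each of $X_i,X_i',U_i,U_i'$ has second moment one. Without clipping, $\Psi$ would therefore have mean $n(2\mathcal I+\theta\,\mathbb E|R_n|)$. Clipping changes the $i$-th term by at most $C\|Z_i\|_2^2\,\mathbb 1\{\|Z_i\|_2>M\}$. Since fourth moments are bounded, for large $n$
$$\frac1n\mathbb E_P\Psi\ge2\mathcal I+\theta\,\mathbb E|R_n|-\frac C{M^2}.\tag{15}$$

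**A Gaussian computation.** For $r\in[0,1]$, let $Z\sim N(0,\Sigma_r)$ have unit variances, correlation $r$ between its first two coordinates, and an independent third coordinate. For $\kappa+\theta$ small,
$$\mathcal M_\pm(r):=\mathbb Ee^{G_\pm(Z)}=e^{2\mathcal I}\det(I_3-\Sigma_rB_\pm)^{-1/2}.$$
The factor $e^{\mathcal I+(z_k^2-u_k^2)/2}$ is the density of $N(\kappa z_3,\bar\kappa^2)$ with respect to $N(0,1)$. When $r=0$, these two factors turn $u_1,u_2$ into independent standard Gaussians. Thus $\mathcal M_\pm(0)=\mathbb Ee^{\pm\theta gg'}=(1-\theta^2)^{-1/2}$. Also
$$\Big|\frac d{dr}\log\mathcal M_\pm(r)\Big|=\frac12\Big|\operatorname{tr}\Big((I_3-\Sigma_rB_\pm)^{-1}\frac{d\Sigma_r}{dr}B_\pm\Big)\Big|\le C_1(\kappa+\theta)$$
for an absolute constant $C_1$. Consequently,
$$0\le\log\mathcal M_\pm(0)\le\theta^2,\qquad|\log\mathcal M_\pm(r)-\log\mathcal M_\pm(0)|\le C_1(\kappa+\theta)r.\tag{16}$$

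**The exponential moment.** Under $Q$ and given $(S,S')$, the $Z_i$ are i.i.d., with a law determined by $r:=|S\cap S'|/m$. The pair $(X_1,X_1')$ is a sum of independent vectors of norm $O(m^{-1/2})$, and it is independent of $Y_1$. So $Z_1\to_D N(0,\Sigma_{r_\infty})$ along any sequence with $r\to r_\infty$. By compactness, for fixed $M$,
$$\mathbb E_Q[e^{G_\pm([Z_1])}\mid S,S']-\mathbb Ee^{G_\pm([Z])}\to0$$
uniformly in $(S,S')$, where $Z\sim N(0,\Sigma_r)$.

For $\kappa+\theta$ small, $e^{G_\pm([Z])}$ and $e^{G_\pm(Z)}$ have second moments bounded uniformly in $r$ and $M$. By Cauchy–Schwarz, $\mathbb Ee^{G_\pm([Z])}\to\mathcal M_\pm(r)$ as $M\to\infty$, uniformly in $r$. Bound the maximum in $e^\Psi$ by a sum of two terms and use (16). This gives
$$\frac1n\log\mathbb E_Qe^\Psi\le\theta^2+\epsilon_M+o(1)+\frac1n\log\mathbb E_Qe^{C_1(\kappa+\theta)nr},\tag{17}$$
where $\epsilon_M\to0$ as $M\to\infty$.

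Since $\kappa\le\sqrt\beta$, we can choose $\beta_0(c_0)$ so that, for all small $\theta$, the smallness conditions above hold and $C_1(\kappa+\theta)\le c_0/2$. As $m\ge c_0n/(2L)$, the exponent in (17) is then at most $L|S\cap S'|$.

Under $Q$, a fixed set of $k$ indices lies in $S'$ with probability at most $(m/(p-1))^k$. Expanding $\prod_{j\in S}\big(1+(e^L-1)\mathbb 1\{j\in S'\}\big)$ and using $e^L=p/n$, we get
$$\mathbb E_Qe^{L|S\cap S'|}\le\Big(1+\frac{(e^L-1)m}{p-1}\Big)^m\le2^m=e^{o(n)}.$$
So the last term in (17) tends to zero.

Finally, insert (14), (15) and (17) in the Donsker–Varadhan inequality. The terms $2\mathcal I$ cancel. Letting $n\to\infty$ and then $M\to\infty$ leaves
$$\theta\limsup_n\mathbb E|R_n|\le\theta^2.$$
Since $\theta$ can be arbitrarily small, $\mathbb E|R_n|\to0$. ∎

## References

- P. Abdalla and G. Kur (2024). Debiased LASSO under Poisson-Gauss model. arXiv:2402.16764.
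- J. A. Adell, A. Lekuona and Y. Yu (2010). Sharp bounds on the entropy of the Poisson law and related quantities. *IEEE Trans. Inform. Theory* 56.
- D. Azriel (2019). The conditionality principle in high-dimensional regression. *Biometrika* 106.
- P. C. Bellec, G. Lecué and A. B. Tsybakov (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.
- P. C. Bellec and C.-H. Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.
- A. Belloni, V. Chernozhukov and L. Wang (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.
- B. Bercu and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18.
- T. T. Cai and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
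- V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- P. Diaconis and D. Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
- D. L. Donoho and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- S. Foucart and H. Rauhut (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.
- X. J. Hunt, P. Reynaud-Bouret, V. Rivoirard, L. Sansonnet and R. Willett (2019). A data-dependent weighted LASSO under Poisson noise. *IEEE Trans. Inform. Theory* 65.
- A. Javanmard and A. Montanari (2014). Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. *IEEE Trans. Inform. Theory* 60.
- A. Javanmard and A. Montanari (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.
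- G. Reeves, J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
- T. Sun and C.-H. Zhang (2012). Scaled sparse linear regression. *Biometrika* 99.
- T. Sun and C.-H. Zhang (2013). Sparse matrix inversion with scaled Lasso. *J. Mach. Learn. Res.* 14.
- S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.
- C.-H. Zhang and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
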